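\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\xxx}{\mathcal{X}}
\newcommand{\yyy}{\mathcal{Y}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\hdim}{\operatorname{hdim}}
\newcommand{\Map}{\operatorname{Map}}
\newcommand{\map}{\operatorname{map}}
\newcommand{\triv}{\operatorname{triv}}
\newcommand{\wt}[1]{\langle #1\rangle}

\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{ex}[defn]{Example}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{rremark}[defn]{Remark}

\title{Non-Euclidean Superposition:\\ Hilbert's Thirteenth Problem for Manifold-Valued Networks}
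\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every continuous real function of many variables is a superposition of continuous functions of two. Feature and readout maps carry this fact, along with universal approximation, to Cartan-Hadamard manifolds. We show that it fails in positive curvature, even approximately. Given a closed orientable manifold $\xxx$ and a closed manifold $\yyy$ with finite fundamental group, we construct smooth maps $\xxx^m\to\yyy$ which no network of continuous gates approximates unless a single gate reads non-Euclidean data of dimension proportional to $m$ (or to $\sqrt m$, if the rational cohomology of $\xxx$ lies in degrees divisible by four). The depth, the width, the gates and the hidden manifolds are arbitrary, and Euclidean computation is free. Consequently, on every simply connected closed manifold there are, for infinitely many $m$, maps of $m$ variables which are not limits of superpositions of maps of fewer variables. On the two-sphere this happens for every odd prime $m$, the error equals the diameter, and we give an explicit example with three variables. In the opposite direction, we prove an exact superposition theorem on every closed manifold of non-positive curvature.
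\end{abstract}

\section{Introduction}\label{s_intro}

A neural network builds a function of many variables out of simple gates. Over the real numbers, gates with two inputs are enough. Sums and a non-polynomial activation give universal approximation \cite{LLPS}, and sums and arbitrary univariate functions give exact representation \cite{Arnold57,Kolmogorov}. The latter theorem refuted the expectation behind Hilbert's thirteenth problem, that some continuous functions of three variables cannot be reduced to functions of two.

Kratsios and Bilokopytov \cite{KB} transported universal approximation to non-Euclidean spaces by placing a Euclidean network between a feature map and a readout map. Their method covers all Cartan-Hadamard manifolds. It does not cover spheres, rotation groups or Grassmannians, since a model which factors through a Euclidean space is null-homotopic \cite{KP}. Models based on flows are similarly confined to the homotopy class of the identity \cite{Elam}, and certain representations of rotations force large errors \cite{Zhou,XiangLi}. Each of these obstructions concerns one architecture, and the offending example is removed by adding a suitable gate. Thus they leave open the question which we address: \textit{``Is there any supply of continuous gates, each reading boundedly many manifold-valued signals, from which a universal approximator can be assembled?''}

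We allow hidden neurons to take values in arbitrary manifolds, and we charge a gate $Z_1\times\dots\times Z_k\to Z$ only the sum of the homotopy dimensions of $Z_1,\dots,Z_k$. Euclidean and hyperbolic arguments therefore cost nothing. The largest charge in a network is its \textit{topological fan-in}. Our main result states that, for closed orientable $\xxx$ and a broad class of $\yyy$, the topological fan-in needed for universality in $C(\xxx^m,\yyy)$ tends to infinity with $m$, in most cases linearly. It has the following consequences.

\subsection*{Implication: Genuine Functions of Many Variables Exist on Manifolds}
On every simply connected closed manifold there are, for infinitely many $m$, maps $\yyy^m\to\yyy$ which cannot be approximated by superpositions of continuous maps of fewer variables. On the Riemann sphere one can take $m=3$.

Superposition is known to be obstructed when the gates must be smooth \cite{Vitushkin} or algebraic \cite{Arnold70}; the second result is also proved by topological means. Our gates are only required to be continuous. For continuous gates, the previous results known to us are positive. They concern non-Euclidean inputs with Euclidean outputs \cite{Ostrand,Ismailov}, or unitary-valued maps close to the identity \cite{Unitary}. The study of all continuous operations on a space under superposition goes back to Taylor \cite{Taylor}.

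\subsection*{Implication: The Sign of the Curvature Decides}
On a closed manifold of non-positive curvature, every continuous map of any number of variables is exactly a superposition of maps of at most $\max\{2,\dim\yyy\}$ variables. On a closed orientable manifold of non-negative Ricci curvature which is not flat, no bound on the number of variables suffices.

\subsection*{Implication: Limits of Geometry-Preserving Architectures}
No combination of feature maps, Euclidean networks, readout maps, Riemannian residual layers, flows and group operations is universal for maps from many rotations to one rotation. The known universal models for such targets either use a projection which is undefined on a singular set \cite{Zhou,Elam} or output a probability measure \cite{KLLHD}. Our result shows that some such departure from everywhere-defined gates of bounded size is necessary.

\medskip
Section~\ref{s_background} defines networks and their fan-in, Section~\ref{s_main} states the results, and Section~\ref{s_conclusion} lists what remains open. All proofs are in the appendices.

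\section{Background}\label{s_background}

\subsection{Manifolds and Homotopy}
The input and output manifolds $\xxx$ and $\yyy$ are always smooth, connected, of positive dimension and \textit{closed}, that is, compact and without boundary. We fix a Riemannian metric on $\yyy$, with injectivity radius $\inj(\yyy)>0$, and write $d_\infty$ for the uniform distance between $\yyy$-valued maps. Interpolation along shortest geodesics shows that
\begin{equation}\label{eq_close}
d_\infty(f,h)<\inj(\yyy)\quad\Longrightarrow\quad f\text{ and }h\text{ are homotopic}.
\end{equation}
For the unit sphere, and for $SO(3)$ metrized by the angle of rotation, $\inj(\yyy)=\pi$ is also the diameter.

The \textit{homotopy dimension} $\hdim Z$ is the least dimension of a CW complex homotopy equivalent to $Z$. It is at most $\dim Z$ for a manifold, and it is zero for Euclidean spaces and Cartan-Hadamard manifolds.

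\subsection{Networks and Superpositions}
\begin{defn}[Network]
A network on $\xxx^m$ is a finite sequence of maps $h_\nu:\xxx^m\to Z_\nu$, called neurons. The first $m$ are the coordinate projections, and each later one has the form
\[
h_\nu=g_\nu(h_{\nu_1},\dots,h_{\nu_k}),\qquad \nu_1,\dots,\nu_k<\nu,\quad k\geq0,
\]
for a continuous gate $g_\nu:Z_{\nu_1}\times\dots\times Z_{\nu_k}\to Z_\nu$. The state spaces $Z_\nu$ are arbitrary spaces with the homotopy type of a CW complex. The network computes its last neuron. Its topological fan-in is the maximum of $\sum_i\hdim Z_{\nu_i}$ over all gates.
\end{defn}

A \textit{superposition of arity $k$} on $\yyy$ is a map $\yyy^m\to\yyy$ computed by a network in which every state space is $\yyy$ and every gate has at most $k$ arguments. Such a network has topological fan-in at most $k\dim\yyy$.

\section{Main Results}\label{s_main}

Our lower bound holds under the following conditions.

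\begin{ass}[Input Space]\label{ass_in}
The manifold $\xxx$ is orientable.
\end{ass}

\begin{ass}[Output Space]\label{ass_out}
Some finite cover of $\yyy$ admits a map to a simply connected finite complex which is non-zero on $\pi_q\otimes\qq$ for some odd $q\geq3$.
\end{ass}

\begin{thrm}[General Version]\label{thrm_general}
Under Assumptions~\ref{ass_in} and~\ref{ass_out}, there is a constant $\gamma>0$ and, for every sufficiently large $m$, a smooth map $f_m:\xxx^m\to\yyy$ with the following property. If a network of topological fan-in $D$ computes a map homotopic to $f_m$, and in particular if it computes a map $h$ with $d_\infty(h,f_m)<\inj(\yyy)$, then
\begin{enumerate}[(i)]
\item $D\geq\gamma\sqrt m$;
\item $D\geq\gamma m$, provided that $H^i(\xxx;\qq)\neq0$ for some $i$ not divisible by $4$.
\end{enumerate}
\end{thrm}

The order of growth in (ii) is optimal, since one gate of topological fan-in $m\dim\xxx$ computes any map. The second assumption is easy to verify.

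\begin{prop}[Admissible Output Spaces]\label{prop_admissible}
Assumption~\ref{ass_out} holds if $\pi_1(\yyy)$ is finite, or if $\yyy$ has non-negative Ricci curvature and is not flat.
\end{prop}

\begin{rremark}[Idea of the Proof]
In stable homotopy theory a neuron splits into interaction terms indexed by subsets of the inputs, much as a real function does in the analysis of variance. A gate can at most add the orders of interaction of its arguments. At a large prime $p$, no terms can occur in a long interval of orders, because the stable homotopy groups of spheres vanish in degrees $1,\dots,2p-4$. Small gates never cross this interval, however many are used, and $f_m$ lies beyond it. For targets such as $S^2$ the stable class does not see $f_m$, so we carry products and their higher homotopies through the network as well.
\end{rremark}

The next result shows that homotopy is the only obstruction. By~\eqref{eq_close}, it also shows that uniform approximation and exact representation are the same problem.

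\begin{prop}[Homotopy Invariance]\label{prop_homotopy}
Let $f,h:\xxx^m\to\yyy$ be homotopic. If $h$ is computed with topological fan-in at most $D$, where $D\geq\max\{\dim\xxx,\dim\yyy\}$, then so is $f$. If $\xxx=\yyy$ and $h$ is a superposition of arity $k\geq2$, then so is $f$.
\end{prop}

For networks whose neurons all live in one manifold, we obtain a dichotomy.

\begin{thrm}[Geometric Version]\label{thrm_geometric}\leavevmode
\begin{enumerate}[(i)]
\item If $\yyy$ has non-positive sectional curvature, then for every $m$ every continuous map $\yyy^m\to\yyy$ is a superposition of arity $\max\{2,\dim\yyy\}$.
\item If $\yyy$ is orientable and satisfies Assumption~\ref{ass_out}, then for infinitely many $m$ there is a smooth map $\yyy^m\to\yyy$ at distance at least $\inj(\yyy)$ from every superposition of arity $m-1$.
\end{enumerate}
\end{thrm}

For instance, a compact connected Lie group has a superposition theorem of bounded arity exactly when it is a torus. An orientable closed surface has one exactly when it is not the sphere, and arity two then suffices.

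\subsection{Directions and Rotations}
For the two most common targets, the values of $m$ can be named.

\begin{thrm}[Sharp Arity for $S^2$ and $SO(3)$]\label{thrm_sharp}
Let $p$ be an odd prime. Suppose that $\yyy=S^2$ and $m=p$, or that $\yyy=SO(3)$, $p\equiv2\pmod3$ and $m=(4p-2)/3$. Then some smooth map $\yyy^m\to\yyy$ is at distance exactly $\pi$ from every superposition of arity $m-1$.
\end{thrm}

By the prime number theorem for arithmetic progressions, universality in $m$ variables on either manifold therefore requires arity $m-o(m)$.

\begin{ex}[Three Variables on the Riemann Sphere]\label{ex_three}
Write the inputs as $z_1,z_2,z_3\in\rr^2\cup\{\infty\}$, and view the output sphere as the unit imaginary quaternions. If all inputs are finite, read their six coordinates as two imaginary quaternions $u,v$, and put
\[
a=(u-1)(u+1)^{-1},\quad b=(v-1)(v+1)^{-1},\quad w=aba^{-1}b^{-1},\quad f(z_1,z_2,z_3)=w\,\mathbf{i}\,w^{-1}.
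\]
Otherwise put $f=\mathbf i$. Then $f$ is continuous, and every superposition of continuous maps $S^2\times S^2\to S^2$ is antipodal to $f$ at some input.
\end{ex}

\begin{ex}[Joint Angles]\label{ex_angles}
Let $m=2p$ with $p\geq5$ prime. There is a smooth map $(S^1)^m\to SO(3)$ for which every network of topological fan-in less than $m-4$, with any hidden spaces, errs by $180^\circ$ at some input.
\end{ex}

\subsection{Consequences for Geometric Deep Learning}
Replacing a gate by a homotopic one changes the output only by a homotopy. Theorem~\ref{thrm_general} therefore gives the following.

\begin{cor}[Wide but Deformable Gates Do Not Help]\label{cor_gdl}
Suppose that Assumptions~\ref{ass_in} and~\ref{ass_out} hold, and fix $D$. Consider networks in which every gate is homotopic to a gate that depends only on arguments of total homotopy dimension at most $D$. For all sufficiently large $m$, each of them is at distance at least $\inj(\yyy)$ from $f_m$.
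\end{cor}

The following gates qualify, however many arguments they have. Feature maps into $\rr^n$, Euclidean layers, hyperbolic layers \cite{Ganea} and readout maps defined on $\rr^n$ \cite{KB} are null-homotopic. A Riemannian residual update $\operatorname{Exp}_y(v(y,z_1,\dots,z_k))$ \cite{Katsman} is homotopic to the projection onto $y$, and each coordinate of a flow of interacting particles on $\yyy^k$ is also homotopic to a projection. Multiplication in a Lie group $G$ costs at most $2\dim G$. Normalization $v\mapsto v/\|v\|$ of a Euclidean neuron does not qualify, because it is undefined at the origin.

\section{Conclusion}\label{s_conclusion}
Gates of bounded size generate all continuous operations on a closed manifold of non-positive curvature. On spheres, rotation groups and all simply connected closed manifolds they do not, and neither depth, width nor a different choice of hidden manifolds changes this.

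Two questions are not settled here. We do not know whether the square root in Theorem~\ref{thrm_general}(i), which is our bound for inputs such as $S^4$, can be made linear. Nor do we know whether bounded arity fails on every closed manifold whose universal cover is not contractible. The simplest open case is $\rr P^2$, whose reduced homology vanishes at the odd primes that we use.

\section*{Broader Impact}
This work is theoretical. It shows that certain models for orientations and directions have worst-case errors which training cannot remove, which is relevant wherever uniform guarantees are required. It makes no claim about average error on a given data distribution.

\appendix
\section{Results Used from Homotopy Theory}\label{s_facts}

\paragraph{Homotopy groups of spheres.} Let $p$ be an odd prime, and let a subscript $(p)$ denote localization. The following facts are due to Serre and Toda \cite{Serre,Toda59,Toda62,Toda65}.
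\begin{enumerate}
\item[(S1)] The stable group $(\pi^s_i)_{(p)}$ vanishes for $0<i<2p-3$. For $3<i<4p-2$, the group $\pi_i(S^3)_{(p)}$ vanishes unless $i\in\{2p,4p-3\}$, and $\pi_{2p}(S^3)_{(p)}\cong\zz/p$.
\item[(S2)] For $1\leq t<p$ there is an $\alpha_t\in\pi_{2t(p-1)+2}(S^3)$ whose stable class has order $p$.
\item[(S3)] There is a class $\beta_1\in\pi^s_{2p(p-1)-2}$, represented by a map into $S^{2p}$, such that $\alpha_1\beta_1^j\neq0$ stably for $0\leq j<p$.
\end{enumerate}

\paragraph{Maps which are multiplicative to finite order.} We work in the symmetric monoidal $\infty$-categories of spectra and of filtered spectra. Mapping spaces are written $\Map$ and mapping spectra $\map$. An \textit{algebra} is a non-unital associative algebra; a commutative ring is regarded as one by forgetting structure.

For algebras $A$ and $B$, let $M_r(A,B)$ be the space of $A_r$-maps of Sugawara and Stasheff \cite{Sugawara,Stasheff}, that is, the space of maps of non-unital $A_r$-algebras \cite[\S\S4.1.4--4.1.6]{Lurie}. It is pointed by the zero map, and we set $M_0=*$. An $A_r$-map consists of maps $[0,1]^{j-1}\to\Map(A^{\otimes j},B)$ for $1\leq j\leq r$, each with boundary values prescribed by the earlier ones. We use three standard properties.
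\begin{enumerate}
\item[(M1)] The space of algebra maps is $\lim_jM_j(A,B)$, and there are fibre sequences
\[
M_j(A,B)\longrightarrow M_{j-1}(A,B)\xrightarrow{\ k_j\ }\Map(\Sigma^{j-2}A^{\otimes j},B),\qquad j\geq1.
\]
They are natural in $A$, in $B$, and under exact symmetric monoidal functors. Here $k_j$ is the obstruction to filling the $j$-th cube. In particular, $M_j(A,-)$ preserves limits.
\item[(M2)] Tensor product gives natural maps $M_r(A,B)\times M_r(A',B')\to M_r(A\otimes A',B\otimes B')$, compatible with the tensor product of algebra maps.
\item[(M3)] For algebras in spectra there is a natural equivalence $\Omega B\simeq\triv(\Sigma^{-1}B)$, where $\triv E$ denotes the spectrum $E$ with zero multiplication \cite{HeutsLand}.
\end{enumerate}

\paragraph{Spherical cochains.} For a finite complex $Z$, let $R(Z)=\map(\Sigma^\infty Z_+,\sph)$, where $\sph$ is the sphere spectrum. This is a commutative ring, and $R(Z\times Z')\simeq R(Z)\otimes R(Z')$. For pointed $Z$, the algebra $\bar R(Z)$ is the fibre of evaluation at the base point.

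\section{Proofs}
\subsection{Proof of Main Results}

We begin with four lemmas. The second contains the main argument. The principle that a long gap in homotopy groups makes low-dimensional topology algebraic is familiar from tame homotopy theory \cite{Dwyer}. Here it has to be applied on $\xxx^m$, whose dimension lies beyond the gap.

\begin{lem}[Comparison]\label{lem_comparison}
Consider a map $M_r(A,B)\to M_r(A',B')$ induced as in (M1), and let $K_j$ be the fibre of $\map(A^{\otimes j},B)\to\map(A'^{\otimes j},B')$. The map is surjective on $\pi_0$ if $\pi_{j-2}K_j=0$ for $1\leq j\leq r$. It is injective on $\pi_0$ if $\pi_{j-1}K_j=0$ for $1\leq j\leq r$.
\end{lem}
\begin{proof}
Fix a point of $M_r(A',B')$, and let $\Phi_j$ be the fibre of $M_j(A,B)\to M_j(A',B')$ over its image. Then $\Phi_0=*$, and (M1) gives fibre sequences $\Phi_j\to\Phi_{j-1}\to\Omega^\infty\Sigma^{2-j}K_j$. By induction, the first hypothesis makes each $\Phi_j$ non-empty, and the second gives each $\Phi_j$ at most one component.
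\end{proof}

\begin{lem}[Rigidity of Networks]\label{lem_rigidity}
Let $X$ be a connected pointed finite complex of dimension $d\geq1$, and let $P=X^\ell$. Let $h:P\to W$ be computed by a network whose state spaces and gate domains are all finite complexes of dimension at most $D$. Suppose that
\begin{equation}\label{eq_range}
r(1+dD)<2p-3.
\end{equation}
Put $s=r\dim W$, and let $P_s\subseteq P$ consist of the points with at most $s$ coordinates different from the base point. If $h|_{P_s}$ is homotopic to the constant map $w_0$, then $h^*=w_0^*$ in $\pi_0M_r(R(W),R(P)_{(p)})$.
\end{lem}
\begin{proof}
\textit{Step 1: the gap.} For $S\subseteq\{1,\dots,\ell\}$ put $R_S=\bar R(X^{\wedge S})_{(p)}$, where $X^{\wedge\emptyset}=S^0$. The projections $P_+\to X^{\wedge S}$ induce the usual stable splittings
\[
R(P)_{(p)}\simeq\bigoplus_SR_S,\qquad R(P_s)_{(p)}\simeq\bigoplus_{|S|\leq s}R_S.
\]
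For every finite complex $Z$ we have
\begin{equation}\label{eq_gap}
\pi_i\map(R(Z)^{\otimes j},R_S)=0\qquad\text{if }0\leq i\leq r\text{ and }j\dim Z<|S|\leq rD.
\end{equation}
Indeed, by duality this is the group of $p$-local stable maps $\Sigma^iX^{\wedge S}\to(Z^j)_+$. As $X$ is connected, the source has a cell structure with cells in dimensions from $i+|S|$ to $i+d|S|$. The target has cells in dimensions from $0$ to $j\dim Z$. All differences of dimensions lie between $1$ and $r+rdD$, so~\eqref{eq_gap} follows from~\eqref{eq_range} and (S1).

\textit{Step 2: the filtration by order of interaction.} A filtered spectrum is a sequence $F_0\to F_1\to\cdots$, and filtered spectra are tensored by Day convolution. The colimit functor is exact and symmetric monoidal. For a spectrum $A$, let $A\wt a$ be zero in degrees below $a$ and equal to $A$ from degree $a$ on. Then
\[
\map(A\wt a,B)=\map(A,F_aB),\qquad A\wt a\otimes A'\wt{a'}\simeq(A\otimes A')\wt{a+a'}.
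\]
The assignment $(A,a)\mapsto A\wt a$ is symmetric monoidal, where $a$ ranges over the poset $(\nn,\geq,+)$. Every object of this poset is an algebra in a unique way. Hence $A\wt a$ is an algebra when $A$ is, and $A\wt{a'}\to A\wt a$ is an algebra map for $a'\geq a$.

Let $B_1$ have $F_0=\sph_{(p)}$ and $F_a=R(X)_{(p)}$ for $a\geq1$. It is a commutative ring in filtered spectra. To see this, note that the ring map $\sph_{(p)}\to R(X)_{(p)}$ defines a lax symmetric monoidal functor on $(\{0<1\},\max)$, and precompose with $a\mapsto\min\{a,1\}$. Put $B=B_1^{\otimes\ell}$. This commutative ring has colimit $R(P)_{(p)}$, and
\[
F_aB\simeq\bigoplus_{|S|\leq a}R_S.
\]
Call a map $u:P\to Z$ to a finite complex \textit{of low order} if $u^*$ lies in the image of
\[
\pi_0M_r\big(R(Z)\wt{\dim Z},B\big)\longrightarrow\pi_0M_r\big(R(Z),R(P)_{(p)}\big).
\]

\textit{Step 3: every neuron is of low order.} The map $R(X)\to R(X)_{(p)}$ lifts to an $A_r$-map $R(X)\wt d\to B_1$, by Lemma~\ref{lem_comparison} with all $K_j=0$. Composing with the inclusion of a tensor factor of $B$ shows that the projections are of low order. The same argument, with $\sph_{(p)}\wt0$ in place of $B_1$, applies to constant maps.

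If $u:P\to Z$ and $u':P\to Z'$ are of low order, then so is $(u,u'):P\to Z\times Z'$. Indeed, we tensor their lifts by (M2) and compose with the multiplication $B\otimes B\to B$, which is an algebra map because $B$ is commutative.

Now let $u:P\to V$ be of low order and let $g:V\to Z$ be a gate. Put $a=\dim Z\leq D$. Since $\dim V\leq D$, we can precompose a lift of $u^*$ with $g^*:R(Z)\wt D\to R(V)\wt{\dim V}$. This lifts $(gu)^*$ to $M_r(R(Z)\wt D,B)$. For the map $M_r(R(Z)\wt a,B)\to M_r(R(Z)\wt D,B)$ we have
\[
K_j\simeq\Sigma^{-1}\bigoplus_{ja<|S|\leq jD}\map(R(Z)^{\otimes j},R_S).
\]
By~\eqref{eq_gap} with $i=j-1$, we get $\pi_{j-2}K_j=0$. Lemma~\ref{lem_comparison} shows that $gu$ is of low order. Induction along the network now shows that $h$ is of low order.

\textit{Step 4: restriction to $P_s$.} Consider the composite
\[
M_r\big(R(W)\wt{\dim W},B\big)\to M_r\big(R(W),R(P)_{(p)}\big)\to M_r\big(R(W),R(P_s)_{(p)}\big).
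\]
Its $K_j$ is $\Sigma^{-1}\bigoplus_{j\dim W<|S|\leq s}\map(R(W)^{\otimes j},R_S)$. By~\eqref{eq_gap} with $i=j$ and Lemma~\ref{lem_comparison}, the composite is injective on $\pi_0$. The lifts of $h^*$ and $w_0^*$ have the same image under it. They are therefore homotopic, and so are $h^*$ and $w_0^*$.
\end{proof}

\begin{lem}[Splitting]\label{lem_splitting}
Let $u:B\to B'$ be a map of algebras in spectra which has a retraction as a map of spectra. If $\varphi\in M_r(A,B)$ and $u\varphi$ is null, then $\varphi$ is null.
\end{lem}
\begin{proof}
By (M3), $\Omega u$ has a retraction $v$ as a map of algebras. Since $M_j(A,-)$ commutes with loops, (M1) gives a natural exact sequence of pointed sets
\[
\pi_0M_{j-1}(A,\Omega B)\xrightarrow{k_j}[\Sigma^{j-2}A^{\otimes j},\Omega B]\to\pi_0M_j(A,B)\to\pi_0M_{j-1}(A,B).
\]
Suppose that $\varphi$ is null in $M_{j-1}$. Its class in $M_j$ then comes from an element $y$ of the second term. As $u\varphi$ is null, $(\Omega u)y=k_j(\lambda)$ for some $\lambda\in\pi_0M_{j-1}(A,\Omega B')$. Applying $v$ gives $y=k_j(v\lambda)$, so $\varphi$ is null in $M_j$.
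\end{proof}

The last lemma uses the classical description of Hopf invariants by the bar construction; see \cite{SinhaWalter} for the rational theory.

\begin{lem}[Detection]\label{lem_detection}
Let $W$ be a simply connected pointed finite complex, and let $\iota\in\pi_q(W)$ have infinite order. There is an integer $e\neq0$ with the following property. If $p\nmid e$ and the stable class of $\theta\in\pi_N(S^q)$ is non-zero at $p$, then $(\iota\theta)^*$ is not null in $M_q(\bar R(W),\bar R(S^N)_{(p)})$.
\end{lem}
\begin{proof}
We first show that $\iota^*$ is not null in $M_q(\bar R(W),\bar R(S^q)_\qq)$. The fibre of $M_j\to M_{j-1}$ has homotopy groups $\pi_i=\widetilde H_{q+j-1+i}(W^{\wedge j};\qq)$. They vanish for $j>q$ and $i\leq1$, because $W^{\wedge j}$ is $(2j-1)$-connected. So if $\iota^*$ were null in $M_q$, it would be null as an algebra map. The map of augmented algebras $C^*(W;\qq)\to C^*(S^q;\qq)$ would then factor through $\qq$. Taking bar constructions and using the Eilenberg--Moore theorem, $\Omega\iota$ would vanish on reduced rational cohomology. This contradicts the Cartan--Serre theorem, by which the rational Hurewicz map of $\Omega W$ is injective \cite{FHT}.

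Let $Z$ be a pointed finite complex. By (M1) and the Yoneda lemma, the functor $E\mapsto M_q(\bar R(Z),\triv E)$ is corepresented by a finite spectrum $Q(Z)$. It is contravariant in $Z$, and is obtained from $\bar R(Z)$ by successive extensions with quotients $\Sigma^{j-1}\bar R(Z)^{\otimes j}$, $2\leq j\leq q$. By (M3), the algebra $\bar R(S^N)=\Omega^N\sph$ is trivial, compatibly with localization. A pointed map $\xi:S^N\to Z$ thus determines a class $[\xi]:Q(Z)\to\sph^{-N}$, which corresponds to $\xi^*$ and whose restriction to $\bar R(Z)$ is dual to the stable class of $\xi$. Naturality gives $[\iota\theta]=[\theta]\circ Q(\iota)$.

The spectrum $Q(S^q)$ has one cell in each of the distinct dimensions $j-1-jq$, $1\leq j\leq q$. Hence $\pi_{-q}Q(S^q)\otimes\qq$ is spanned by the canonical map $\kappa:\sph^{-q}=\bar R(S^q)\to Q(S^q)$. By the first paragraph, $[\iota]=[\mathrm{id}]\circ Q(\iota)$ is rationally non-zero, so $Q(\iota)$ is non-zero on $\pi_{-q}\otimes\qq$. After clearing denominators and torsion, we obtain $\lambda\in\pi_{-q}Q(W)$ and an integer $e\neq0$ with $Q(\iota)\lambda=e\kappa$. Then $[\iota\theta]\lambda=e[\theta]\kappa$ is $e$ times the dual of the stable class of $\theta$. This is non-zero at $p$.
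\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thrm_general} (General Version)}]
\textit{Step 1: fixed data.} Choose a map $c:\xxx\to S^n$ which is non-zero on $H_n(-;\qq)$. For (i), take $n=\dim\xxx$ and a map of degree one. For (ii) we need $4\nmid n$, and the same map serves unless $4\mid\dim\xxx$. In that case $\xxx^2$ has a non-zero rational class of degree $n=i+\dim\xxx$. Since $\dim\xxx^2\leq2n-2$, the theorems of Serre and Freudenthal show that a non-zero multiple of this class is induced by a map to $S^n$. We then replace $\xxx$ by $\xxx^2$. This is harmless: grouping the inputs in pairs replaces $m$ by $\lfloor m/2\rfloor$ and adds only projection gates of fixed size.

By Assumption~\ref{ass_out}, there are a finite cover $Y'\to\yyy$, a map $\psi:Y'\to W$ to a simply connected finite complex, and a map $\iota':S^q\to Y'$ such that $\iota=\psi\iota'$ has infinite order. Passing to a further cover, we may assume that $Y'$ is normal, with deck group $G$. For a connected pointed finite complex $Z$, let $\widehat Z$ be the finite cover corresponding to the intersection of the kernels of all homomorphisms $\pi_1(Z)\to G$. Put $X=\widehat\xxx$. The composite $\hat c:X\to\xxx\to S^n$ is non-zero in rational homology. Hence there is a stable map $S^n\to X$ whose composite with $\hat c$ has degree $e'\neq0$. Let $e$ be given by Lemma~\ref{lem_detection}. None of these choices depends on $m$.

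\textit{Step 2: the target.} For large $m$, the prime number theorem for arithmetic progressions provides the primes used below.

For (ii), choose $1\leq t\leq n$ with $4t\equiv q-1\pmod n$. This is possible because $q-1$ is even and $4\nmid n$. Take a prime $p\equiv-1\pmod n$ in $[m/8,m/4]$, and let $\theta\in\pi_N(S^q)$ be the suspension of $\alpha_t$. Here $N=q-1+2t(p-1)$.

For (i), take a prime $p\equiv1\pmod n$ between $\frac12\sqrt{m/q}$ and $\sqrt{m/q}$. The source of $\alpha_1$ is $S^{2p}$, so by (S3) a composite of suspensions gives a $\theta\in\pi_N(S^q)$ with stable class $\pm\alpha_1\beta_1^{(q-1)/2}$. Here
\[
N=q+(2p-3)+(q-1)(p^2-p-1)=(p-1)\big(2+(q-1)p\big).
\]

In both cases, for large $m$, the number $\ell=N/n$ is an integer with $q\dim W<\ell\leq m$, the class $\theta$ is stably non-zero at $p$, and $p\nmid ee'$. Let $f_m$ be a smooth map homotopic to
\[
\xxx^m\longrightarrow\xxx^\ell\xrightarrow{\ c\wedge\dots\wedge c\ }S^N\xrightarrow{\ \theta\ }S^q\xrightarrow{\ \iota'\ }Y'\longrightarrow\yyy .
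\]

\textit{Step 3: normalizing a network.} Suppose that a network of topological fan-in $D$ computes a map homotopic to $f_m$. Freeze the last $m-\ell$ inputs and discard unused neurons. Replace each hidden space by an equivalent CW complex of least dimension, and transport the gates along the equivalences. The output changes only by a homotopy. Next, proceeding through the network in order, shrink each hidden space to a connected finite subcomplex containing the image of its gate. This is possible because the domain of that gate has already been made compact and connected.

Base each state space at the value of its neuron on the base input. The subgroups defining the covers $\widehat Z$ are respected by all homomorphisms, so every gate lifts to these covers. The lifted network computes a map $X^\ell\to\widehat\yyy\to Y'$. Up to a deck transformation of $Y'$, this map is homotopic to $\iota'\theta\sigma$, where $\sigma=\hat c\wedge\dots\wedge\hat c:X^\ell\to S^N$. Undo the deck transformation and compose with $\psi$. We obtain a network computing a map $h\simeq\iota\theta\sigma$ on $P=X^\ell$. Its state spaces and gate domains are finite complexes of dimension at most $D'=\max\{D,D_0\}$, where $D_0$ depends only on the data of Step 1.

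\textit{Step 4: the lower bound.} Suppose that $q(1+D'\dim X)<2p-3$. The map $\sigma$ is constant on $P_{\ell-1}$, and $q\dim W<\ell$. By Lemma~\ref{lem_rigidity} with $r=q$, the maps $h^*$ and $w_0^*$ are homotopic as $A_q$-maps, where $w_0$ is the base point of $W$. Restricting to $\bar R(W)$, we find that
\[
\bar R(W)\xrightarrow{(\iota\theta)^*}\bar R(S^N)_{(p)}\xrightarrow{\ \sigma^*\ }R(P)_{(p)}
\]
is null in $M_q$. Since $p\nmid e'$, the map $\hat c$ has a $p$-local stable section. The projection $P_+\to X^{\wedge\ell}$ has a stable section as well, so $\sigma^*$ has a retraction as a map of spectra. By Lemma~\ref{lem_splitting}, $(\iota\theta)^*$ is null, which contradicts Lemma~\ref{lem_detection}.

Hence $q(1+D'\dim X)\geq2p-3$. For large $m$ this forces $D'=D$, and the two choices of $p$ give (i) and (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop_admissible} (Admissible Output Spaces)}]
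In both cases a finite cover of $\yyy$ is diffeomorphic to $T^a\times W$, where $a\geq0$ and $W$ is closed, simply connected and of positive dimension. In the second case this is the theorem of Cheeger and Gromoll \cite{CG}. If all odd rational homotopy groups of $W$ vanished, its minimal model would be a polynomial algebra with zero differential \cite{FHT}. This is impossible, since $\widetilde H^*(W;\qq)$ is non-zero and finite-dimensional. So the projection onto $W$ is as required.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop_homotopy} (Homotopy Invariance)}]
Choose $L$ smooth vector fields which span every tangent space of $\yyy$, with flows $\Phi^1,\dots,\Phi^L$. Put $\Phi(t,y)=\Phi^L_{t_L}\circ\dots\circ\Phi^1_{t_1}(y)$. The spaces $(\ker\partial_t\Phi(0,y))^\perp\subseteq\rr^L$ form a vector bundle over $\yyy$. The map $(y,t)\mapsto(y,\Phi(t,y))$ sends a neighbourhood of its zero section diffeomorphically onto a neighbourhood of the diagonal. So there is a $\delta>0$ such that $d_\infty(f,h)<\delta$ implies
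\[
f(x)=\Phi(t(x),h(x))\quad\text{for some continuous }t:\xxx^m\to\rr^L.
\]
By subdividing a homotopy, it suffices to treat this case.

Embed $\xxx$ in a cube and extend each $t_i$ continuously. By Kolmogorov's theorem \cite{Kolmogorov}, $t_i$ is computed from the coordinates of the inputs by additions and continuous functions of one real variable. The gates $(\tau,y)\mapsto\Phi^i_\tau(y)$ then produce $f$. All the new gates have topological fan-in at most $\max\{\dim\xxx,\dim\yyy\}$.

For the second claim, note that each new gate has at most two arguments, and that the real neurons take values in a compact interval $J$. Choose an embedding $\epsilon:J\to\yyy$ and, by Tietze's theorem, a continuous $\varrho:\yyy\to J$ with $\varrho\epsilon=\mathrm{id}$. Store a real value $\tau$ as $\epsilon(\tau)$. Each gate reads its real arguments through $\varrho$, and clips a real output to $J$ before applying $\epsilon$. All state spaces are now equal to $\yyy$.
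\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thrm_geometric} (Geometric Version)}]
(i) The manifold $\yyy$ is aspherical, so pointed homotopy classes of maps $\yyy^m\to\yyy$ correspond to homomorphisms $\varphi:\Gamma^m\to\Gamma$, where $\Gamma=\pi_1(\yyy)$. By Proposition~\ref{prop_homotopy}, it suffices to decompose $\varphi$ into homomorphisms of the stated arity. Write $\varphi(x)=\varphi_1(x_1)\cdots\varphi_m(x_m)$. The images $H_i$ of the $\varphi_i$ are finitely generated and commute with one another. Order them so that exactly $H_1,\dots,H_a$ are non-abelian.

The group $\Gamma$ is torsion-free, and its abelian subgroups are finitely generated \cite[II.7.6]{BH} and of rank at most $\dim\yyy$. So the remaining $H_i$ generate a free abelian group with a basis $u_1,\dots,u_b$. We claim that $a+b\leq\dim\yyy$.

Let $i\leq a$, and let $C_i$ be the centre of $H_i$. By \cite[II.6.12]{BH}, some subgroup of finite index in $H_i$ splits as $C_i\times E_i$. If $E_i$ were trivial, Schur's theorem would make the commutator subgroup of $H_i$ finite, hence trivial. We can therefore pick $1\neq v_i\in E_i$, and no non-zero power of $v_i$ lies in $C_i$. The elements $v_1,\dots,v_a,u_1,\dots,u_b$ commute. In any relation between them, the power of $v_i$ equals a product of elements which commute with $H_i$, so its exponent is zero. They thus generate $\zz^{a+b}$, which proves the claim.

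Now write $\varphi(x)=\prod_{i\leq a}\varphi_i(x_i)\prod_{l\leq b}u_l^{\chi_l(x)}$ with homomorphisms $\chi_l:\Gamma^m\to\zz$. If $b=0$ we are done. Otherwise there is a surjection $\chi:\Gamma\to\zz$, and we pick $w$ with $\chi(w)=1$. Each map $x\mapsto w^{\chi_l(x)}$ is built from unary homomorphisms and the binary one $(y,z)\mapsto w^{\chi(y)+\chi(z)}$. We obtain $\varphi$ by substituting these maps for the $z_l$ in the homomorphism
\[
(x_1,\dots,x_a,z_1,\dots,z_b)\longmapsto\prod_{i\leq a}\varphi_i(x_i)\prod_{l\leq b}u_l^{\chi(z_l)},
\]
which has $a+b\leq\dim\yyy$ arguments.

(ii) Suppose not. By~\eqref{eq_close} and smoothing, there is then a $k$ such that, for every $m>k$, every continuous map $\yyy^m\to\yyy$ is homotopic to a superposition of arity $m-1$. By induction on $m$, every such map is homotopic to a superposition of arity $k$. These have topological fan-in at most $k\dim\yyy$, which contradicts Theorem~\ref{thrm_general}.
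\end{proof}

\subsection{Proofs for Directions and Rotations}

\begin{proof}[\textbf{Proof of Theorem~\ref{thrm_sharp} and Example~\ref{ex_three}}]
By~\eqref{eq_close} and smoothing, it suffices to find a map which is not homotopic to any superposition of arity $m-1$. We use that localization of simply connected spaces preserves products, and that the top cell of a product of spheres splits off stably.

Let $\yyy=S^2$ and $m=p$. Put $f=\eta\alpha\sigma$, where $\sigma:(S^2)^p\to S^{2p}$ is the smash projection, $\alpha\in\pi_{2p}(S^3)$ has order divisible by $p$, and $\eta$ is the Hopf map. A gate $g$ with $k<p$ arguments pulls the generator of $H^2(S^2)$ back to a class $\sum a_ix_i$ with square zero. So at most one $a_i$ is non-zero, and on the $2$-skeleton $g$ is homotopic to a map of one variable. The obstructions to extending this homotopy $p$-locally lie in $H^{2j}((S^2)^k;\pi_{2j}(S^2)_{(p)})$ for $2\leq j\leq k$. They vanish by (S1), since $\pi_{2j}(S^2)\cong\pi_{2j}(S^3)$.

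Thus every gate, and hence every superposition, localizes to a map of one variable. The map $f$ has degree zero in each variable. If it were homotopic to a superposition, it would therefore be $p$-locally null. Then $\alpha\sigma$ would factor through the fibre $S^1_{(p)}$ of $\eta$, and would be $p$-locally null as well. This is impossible, because $\sigma$ has a stable section and $\alpha$ is stably non-zero at $p$ by (S1) and (S2).

The map of Example~\ref{ex_three} has this form with $p=3$. There $\alpha$ is the commutator $S^3\wedge S^3\to S^3$, which generates $\pi_6(S^3)\cong\zz/12$ \cite{James}.

Let $\yyy=SO(3)$ and $3m=4p-2$. Let $f$ be the composite of a degree-one map $SO(3)^m\to S^{3m}$, the map $\alpha_2$, and the covering $S^3\to SO(3)$. A superposition on $SO(3)$ lifts to one of the same arity on $S^3$. Neither $2p$ nor $4p-3$ is divisible by $3$, so (S1) gives $\pi_{3j}(S^3)_{(p)}=0$ for $2\leq j<m$. By obstruction theory, each lifted gate is $p$-locally homotopic to a word $x_1^{a_1}\cdots x_k^{a_k}$, and multiplication is $p$-locally homotopy commutative. So every lifted superposition is $p$-locally homotopic to $x_1^{b_1}\cdots x_m^{b_m}$, where $b_i$ is its degree in $x_i$. The lift of $f$ has degree zero in each variable. It is nevertheless stably non-zero at $p$, being $\alpha_2$ composed with a map $(S^3)^m\to S^{3m}$ of degree $2^m$.
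\end{proof}

\begin{proof}[\textbf{Proof of Example~\ref{ex_angles}}]
Take a smooth map homotopic to $(S^1)^{2p}\to S^{2p}\xrightarrow{\alpha_1}S^3\to SO(3)$, where the first map has degree one. Normalize a network of topological fan-in $D$ as in Step 3 of the proof of Theorem~\ref{thrm_general}, with $G=\zz/2$, $X=S^1$, $W=S^3$ and $D'=\max\{D,3\}$. The lifted target is stably non-zero at $p$ and null-homotopic on $P_3$. Lemma~\ref{lem_rigidity} with $r=d=1$ gives $1+D'\geq2p-3$. Since $p\geq5$, this means that $D\geq m-4$.
\end{proof}

\end{document}
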